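# PAC Finite-Time Safety Guarantees with Sample Size Polylogarithmic in the Number of Grid Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safety certification for discrete-time systems with known continuous dynamics, a compact safe set and an unknown disturbance distribution. For linear barrier templates with $m$ parameters, Wu, Wagner, Ong and Xue use $\frac2\epsilon(m+\ln\frac1\delta)$ samples to compute a set that, with confidence $1-\delta$, retains each of its states for $k$ steps with probability at least $(1-\epsilon)^k$. We obtain the same guarantee from $O(\epsilon^{-1}\log^3N\,\log(N/\delta))$ samples while searching over all unions of $N$ grid cells, a class that requires $m\ge N$. The returned set contains every robust invariant set whose margin is at least the cell width. Our procedure enumerates the cells and differs from the original program, which can need $\Omega(N^{1/3})$ samples. If trajectories only have to remain in the safe set, then $\epsilon^{-1}\ln(N/\delta)$ samples suffice for certificates with such a margin, whatever their template. This bound is optimal up to lower-order terms for fine grids and small $\epsilon$. We also prove a state-uniform multi-step guarantee for sampled stochastic barrier functions, with an additive term for their oscillation on a cell.

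## 1 Introduction

The dynamics of a safety-critical system are often modelled well, while its disturbances are known only through recordings. A safety certificate must then be computed from finitely many samples and remain meaningful under disturbances that were never observed. Probably approximately correct (PAC) guarantees quantify how many samples this takes.

Wu, Wagner, Ong and Xue [1] developed such guarantees for barrier certificates. Their main multi-step result, Theorem 2 of [1], concerns a template that is linear in $m$ parameters. Their program imposes the barrier inequality at $M$ sampled disturbances and returns the set $\mathbb X_s$ on which the optimal barrier is positive. If
$$M\ge\frac2\epsilon\Big(\ln\frac1\delta+m\Big),\tag{1}$$
then, with confidence $1-\delta$, a trajectory from any state of $\mathbb X_s$ stays in $\mathbb X_s$ for $k$ steps with probability at least $(1-\epsilon)^k$. Each additional parameter therefore costs $2/\epsilon$ samples. For nonlinear templates and stochastic barrier functions, the theorems of [1] cover one step from one fixed state, and their extension is left open.

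In this work we show that far richer classes of sets can be searched with few samples. Divide the safe set in $\mathbb R^n$ into $N$ cells of width $r$, so that $\ln N$ is at most of order $n\ln(1/r)$ for small $r$. Our contributions are the following.

1. **Invariance from polylogarithmically many samples.** A new procedure attains the full conclusion of [1, Theorem 2] with $O(\epsilon^{-1}\log^3N\,\log(N/\delta))$ samples. It searches over all unions of cells, for which (1) is at least linear in $N$. Its output contains every robust invariant set with margin $r$ (Theorem 1). No sharper analysis of the program of [1] can give this result (Example 1).

2. **Arbitrary barrier templates.** If trajectories only have to stay in the safe set, any feasible solution of the sampled constraints of [1] can be used (Theorem 2). For a fixed initial state and $k\le M$, it suffices that $(1-\epsilon)^M\le\delta$. For certificates with margin $r$, the condition $N(1-\epsilon)^M\le\delta$ covers all certified states and all horizons. Theorem 3 is a state-uniform $k$-step bound for stochastic barrier functions, which is useful when they vary little on each cell.

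3. **A lower bound for all procedures.** Consider any sound procedure that returns a nonempty set when a robust invariant set with margin $r$ exists. In the worst case it needs $(1-o(1))\,n\ln(1/r)/\ln\frac1{1-\epsilon}$ samples as $r\to0$ (Theorem 4). This matches Theorem 2, including the leading constant, and matches Theorem 1 up to a factor $O(\log^3N)$.

The gain in Theorem 1 is statistical. Its procedure enumerates the cells, and its constants are large, so (1) remains smaller for small templates. The barrier guarantees in Theorems 2 and 3 use the grid only in the analysis.

### Related Work

Barrier methods for stochastic systems with a known law go back to [2, 3]. For an unknown law, [1, 4] combine them with the scenario approach [5]. The recent infinite-horizon extension [6] also uses the sample size (1). A posteriori scenario bounds [7] replace $m$ by the number of support constraints, but Example 1 limits every bound for that program. One can avoid $m$ by enclosing the samples in a box and solving a robust problem [8]. The box may contain disturbances that never occur, so invariant sets can be lost.

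Abstraction methods such as [9] estimate transition probabilities with a sample size logarithmic in the number of transitions. Their accuracy is per transition or per cluster, whereas invariance concerns the total probability of a union of cells chosen from the same data. Iterative computation of probabilistic invariant sets for a known law is studied in [10]. For linear Markov decision processes, [11] handles the dependence of the set on the data by certifying a candidate on held-out samples. Our task is to construct a candidate that is invariant.

Our proofs use several known ideas. Concentration is applied to objects defined by the true law and then transferred by monotonicity, as in the analysis of sampled value iteration [12]. Lemma 1 is an analogue of the fact that edge sampling approximately preserves the cores of a graph [13]. We also use Okamoto's form of the binomial tail bound [14] and Finner's inequality [15]. To our knowledge, the halving procedure of Section 3.1, which turns approximate inclusions into exact probabilistic invariance, is new, as is the resulting sample bound.

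**Organization.** Section 2 states the problem. Section 3 gives the upper and lower bounds, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for cardinality. A statement holds *with confidence $1-\delta$* if it holds on a measurable set of samples of probability at least $1-\delta$.

## 2 Preliminaries

**System model.** As in [1], the system is
$$x(j+1)=f(x(j),d(j)),\qquad j\in\mathbb N.$$
The map $f:\mathbb R^n\times\mathbb D\to\mathbb R^n$ is known and continuous, and $\mathbb D$ is a compact subset of a Euclidean space. The disturbances are i.i.d. with an unknown Borel law $\mathrm P_d$. The signal $\pi=(d(j))_j$ has law $\mathrm P_\pi$, and $\phi^x_\pi$ is the trajectory from $x$. We observe $D^M=(d^{(1)},\dots,d^{(M)})\sim\mathrm P_d^M$.

The safe set $\mathbb X$ is nonempty and compact, and $\widehat{\mathbb X}$ is a compact set containing $\mathbb X\cup f(\mathbb X,\mathbb D)$.

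**$k$-step safety certification.** For $x\in\mathbb X$, put
$$S_k(x)=\mathrm P_\pi\Big[\bigwedge_{i=1}^k\phi^x_\pi(i)\in\mathbb X\Big],\qquad \mathbb B_r(x)=\{y\in\mathbb X:\|y-x\|\le r\}.$$

**Definition 1 (Invariance and margin).** A Borel set $Z\subseteq\mathbb X$ is *$\epsilon$-invariant* if $\mathrm P_d[f(z,d)\in Z]\ge1-\epsilon$ for all $z\in Z$. It is *$\epsilon$-invariant with margin $r$* if, for each $z\in Z$, the inclusion $f(\mathbb B_r(z),d)\subseteq Z$ holds on a set of disturbances of probability at least $1-\epsilon$. The case $\epsilon=0$ is robust invariance, up to null sets.

**Problem 1 (PAC Finite-time Safety Certification).** Let $0\le\epsilon_0<\epsilon<1$, $\delta\in(0,1)$ and $r>0$. Compute from $D^M$ a set $\mathbb X_s\subseteq\mathbb X$ such that, with confidence $1-\delta$, both of the following hold.

- *Soundness:*
$$\mathrm P_\pi\Big[\bigwedge_{i=1}^k\phi^x_\pi(i)\in\mathbb X_s\Big]\ge(1-\epsilon)^k\qquad\forall x\in\mathbb X_s,\ \forall k\ge1.\tag{2}$$
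- *Completeness:* $\mathbb X_s$ contains every set that is $\epsilon_0$-invariant with margin $r$.

Soundness is the conclusion of [1, Theorem 2], where the procedure accepts if $\mathbb X_s\ne\emptyset$. We add completeness because the empty set is always sound.

**The grid.** Enclose $\mathbb X$ in an axis-parallel cube of side $\Delta$. Tile space by half-open cubes of side $r$, starting at the lowest corner of that cube. The nonempty intersections of the tiles with $\mathbb X$ are the *cells*. They form a partition $\mathcal C$ of $\mathbb X$ with
$$N:=|\mathcal C|\le(1+\Delta/r)^n.$$
The cell containing $x$ is a subset of $\mathbb B_r(x)$.

## 3 PAC Finite-time Safety Certification

Section 3.1 solves Problem 1. Sections 3.2 and 3.3 treat robust and stochastic barrier functions, and Section 3.4 gives the lower bound.

### 3.1 Certification via Invariant Unions of Cells

For a cell $C$ and a family $\mathcal Y\subseteq\mathcal C$, define the escape event
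$$F(C,\mathcal Y)=\Big\{d\in\mathbb D: f(C,d)\not\subseteq\bigcup\mathcal Y\Big\}.$$
It shrinks when $\mathcal Y$ grows. It is also Borel: both $C$ and $\mathbb R^n\setminus\bigcup\mathcal Y$ are $\sigma$-compact, so $F(C,\mathcal Y)$ is the projection of a $\sigma$-compact set.

**Definition 2 (Closed families).** Let $Q$ be a law on $\mathbb D$ and $t\ge0$. A family $\mathcal Z\subseteq\mathcal C$ is *$(Q,t)$-closed* if $Q[F(C,\mathcal Z)]\le t^2$ for every $C\in\mathcal Z$. The largest $(Q,t)$-closed subfamily of $\mathcal Y$ is denoted by $\mathcal K(Q,\mathcal Y,t)$.

This subfamily exists and can be found by *deletion*. Start with $\mathcal Y'=\mathcal Y$. As long as some $C\in\mathcal Y'$ has $Q[F(C,\mathcal Y')]>t^2$, remove it. By monotonicity of $F$, such a cell belongs to no closed subfamily of $\mathcal Y'$. Hence every closed subfamily of $\mathcal Y$ survives, and the final family is closed.

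We first compare the families obtained from the true and empirical laws.

**Lemma 1 (Two-sided inclusion).** *Fix $\mathcal Y\subseteq\mathcal C$, $t\ge0$ and $\sigma>0$. Let $\widehat{\mathrm P}$ be the empirical law of $M_0$ independent samples from $\mathrm P_d$. With probability at least $1-Ne^{-M_0\sigma^2}$,*
$$\mathcal K(\mathrm P_d,\mathcal Y,t)\subseteq\mathcal K(\widehat{\mathrm P},\mathcal Y,t+\sigma)\subseteq\mathcal K(\mathrm P_d,\mathcal Y,t+2\sigma).$$

Lemma 1 does not give (2), since a family between two closed families need not be closed. One could repeat the deletion with fresh samples until nothing changes, but that may remove only one cell per batch.

Our procedure carries out a deletion only if it removes many cells. If it would remove few, the second inclusion shows that all but a few cells already form a closed family at a slightly larger tolerance. In both cases, an upper bound on the number of cells outside a closed family is halved.

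**The halving procedure.** Put
$$R=\lfloor\log_2N\rfloor+1,\quad \sigma=\frac{\sqrt\epsilon-\sqrt{\epsilon_0}}{2R},\quad t_i=\sqrt{\epsilon_0}+2i\sigma,\quad M_0=\Big\lceil\frac1{\sigma^2}\ln\frac{RN}\delta\Big\rceil.$$
Let $\widehat{\mathrm P}_0,\dots,\widehat{\mathrm P}_{R-1}$ be the empirical laws of $R$ disjoint batches of $M_0$ samples. This requires
$$M\ge R\,\Big\lceil\frac{4R^2}{(\sqrt\epsilon-\sqrt{\epsilon_0})^2}\ln\frac{RN}\delta\Big\rceil.\tag{3}$$
Start with $\mathcal Y_0=\mathcal C$. For $i=0,\dots,R-1$, compute
$$\mathcal W_i=\mathcal K(\widehat{\mathrm P}_i,\mathcal Y_i,t_i+\sigma),\qquad
\mathcal Y_{i+1}=\begin{cases}\mathcal W_i,&\text{if }|\mathcal Y_i\setminus\mathcal W_i|\ge2^{R-i-1},\\ \mathcal Y_i,&\text{otherwise.}\end{cases}$$
Return $\mathbb X_s=\bigcup\mathcal Y_R$.

**Lemma 2 (State-uniform PAC one-step invariance).** *If $M$ satisfies (3), then, with confidence $1-\delta$, the family $\mathcal Y_R$ is $(\mathrm P_d,\sqrt\epsilon)$-closed and contains $\mathcal K(\mathrm P_d,\mathcal C,\sqrt{\epsilon_0})$.*

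**Theorem 1 (State-uniform PAC finite-time invariance).** *Let $0\le\epsilon_0<\epsilon<1$, $\delta\in(0,1)$ and $r>0$, and let $M$ satisfy (3). With confidence $1-\delta$, the output $\mathbb X_s$ of the halving procedure satisfies (2) and contains every set that is $\epsilon_0$-invariant with margin $r$. For $\epsilon_0\le\epsilon/2$ and $N\ge2$, the required sample size is*
$$O\Big(\frac{\log^3N\,\log(N/\delta)}{\epsilon}\Big),\qquad\text{where }\ln N\le n\ln(1+\Delta/r).$$

The proofs are in Appendices A.1–A.3.

To compare with (1), recall that the positivity sets of an $m$-dimensional linear space of functions have VC dimension at most $m$. A linear template that expresses all unions of cells therefore has $m\ge N$.

**Remark 1 (Computation).** For each cell $C$ and sample $d^{(j)}$, the procedure must determine which cells $f(C,d^{(j)})$ meets and whether it leaves $\mathbb X$. Given this information, its running time is polynomial in $N$ and $M$.

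**Remark 2 (Control inputs).** Lemmas 1 and 2 use only that the escape events are Borel and monotone. For dynamics $f(x,u,d)$ with a finite input set $\mathbb U$, they therefore apply to the $N|\mathbb U|$ pairs $(C,u)$. A pair escapes if $f(C,u,d)$ is not covered by the cells occurring in the current family. Then (2) holds under every controller that uses only surviving pairs.

### 3.2 Certification via Robust Barrier Functions

For $\gamma\in(0,1)$ and $\mathbb D'\subseteq\mathbb D$, the robust barrier conditions are
$$h\le0\ \text{ on }\widehat{\mathbb X}\setminus\mathbb X,\qquad h(f(x,d))\ge\gamma h(x)\quad\forall x\in\mathbb X,\ \forall d\in\mathbb D'.\tag{4}$$
Write $\mathbb X_h=\{x\in\mathbb X:h(x)>0\}$. The program of [1] imposes (4) on a template $h(a,\cdot)$ with $a\in[-U_a,U_a]^m$, taking $\mathbb D'$ to be the set of samples. It maximizes the average of $h(a,\cdot)$ over a fixed list of states.

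A strict sign condition gives a margin.

**Proposition 1.** *Let $h$ satisfy (4), be $L$-Lipschitz on $\mathbb X$, and satisfy $h\le-\eta<0$ on $\widehat{\mathbb X}\setminus\mathbb X$. If $Lr\le(1-\gamma)\eta$, then $Z=\{x\in\mathbb X:h(x)>-\gamma\eta\}$ contains $\mathbb X_h$, and $f(\mathbb B_r(z),d)\subseteq Z$ for all $z\in Z$ and $d\in\mathbb D'$.*

On the event of Theorem 1, $\mathbb X_s$ thus contains $\mathbb X_h$ simultaneously for all such functions with $\mathrm P_d[\mathbb D']\ge1-\epsilon_0$, whatever their templates.

For instance, let $\mathbb X=[-1,1]^n$, and consider polynomials of degree $\nu$ that are bounded by $1$ in absolute value on $\mathbb X$. Here $m=\binom{n+\nu}n$, and Markov's polynomial inequality gives $L\le n\nu^2$. For fixed $n,\gamma,\eta$, we can therefore choose $r$ so that $\ln N=O(\log m)$. With $\epsilon_0\le\epsilon/2$, the sample size becomes $O(\epsilon^{-1}\log^3m\,\log(m/\delta))$.

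We next consider the weaker requirement that trajectories remain in $\mathbb X$, which is what Problem 1 of [1] asks for. Call $Z\subseteq\mathbb X$ *sample-invariant* if $f(Z,d^{(j)})\subseteq Z$ for all $j$. Call it *sample-invariant with margin $r$* if $f(\mathbb B_r(z),d^{(j)})\subseteq Z$ for all $z\in Z$ and all $j$.

If $h$ satisfies (4) at the samples, then $\mathbb X_h$ is sample-invariant. Under the hypotheses of Proposition 1, it also lies in a sample-invariant set with margin $r$.

**Theorem 2 (PAC finite-time safety for arbitrary templates).** *Let $\epsilon,\delta\in(0,1)$, and let $\widehat{\mathrm P}$ be the empirical law of $D^M$.*

*(i) Suppose $(1-\epsilon)^M\le\delta$, and fix $x\in\mathbb X$. With confidence $1-\delta$, if $x$ lies in a sample-invariant set, then $S_k(x)\ge(1-\epsilon)^k$ for all $k\le M$.*

*(ii) Suppose $N(1-\epsilon)^M\le\delta$. With confidence $1-\delta$, we have $S_k(x)\ge(1-\epsilon)^k$ for all $k\le M$ and all $x$ such that $\mathbb B_r(x)$ lies in a sample-invariant set.*

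*(iii) Suppose $N(1-\epsilon)^M\le\delta$. With confidence $1-\delta$, we have $S_k(x)\ge(1-\epsilon)^k$ for all $k\ge1$ and all $x\in\bigcup\mathcal K(\widehat{\mathrm P},\mathcal C,0)$. This union contains every sample-invariant set with margin $r$.*

The proofs of Proposition 1 and Theorem 2 are in Appendices A.4 and A.5.

Theorem 2 needs no linearity, VC bound or optimality of $h$. For an $L$-Lipschitz barrier, part (ii) covers all states with $h(x)>Lr$. At the horizons $k>M$ excluded from (i) and (ii), the bound $(1-\epsilon)^k$ would be smaller than $\delta$.

### 3.3 Certification via Stochastic Barrier Functions

A *sampled stochastic barrier* is a pair $(h,\lambda)$ with $\lambda\ge0$ such that
$$h\ge0\text{ on }\mathbb X,\qquad h\ge1\text{ on }\widehat{\mathbb X}\setminus\mathbb X,\qquad \frac1M\sum_{j=1}^Mh(f(x,d^{(j)}))\le h(x)+\lambda\quad\forall x\in\mathbb X.\tag{5}$$
Every feasible point of the stochastic barrier program of [1] is such a pair. Let $\omega(h)=\max_{C\in\mathcal C}(\sup_Ch-\inf_Ch)$.

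**Theorem 3 (State-uniform PAC finite-time safety for stochastic barriers).** *Fix $k,M\ge1$ and $\delta\in(0,1)$, and put $\kappa=\frac1M\ln\frac{kN}\delta$. With confidence $1-\delta$, every sampled stochastic barrier $(h,\lambda)$ and every $x\in\mathbb X$ satisfy*
$$S_k(x)\ge1-q-\sqrt{2qk\kappa}-2k\kappa,\qquad\text{where }q=h(x)+k\lambda+k\,\omega(h).$$

The proof is in Appendix A.6.

With a known law, the classical bound is $1-h(x)-k\lambda$ [2]. For $L$-Lipschitz barriers, choosing $r=1/(LM)$ in advance gives $k\,\omega(h)\le k/M$ and $\ln N\le n\ln(1+\Delta LM)$. This provides the state-uniform multi-step guarantee for nonlinear dynamics that was left open in [1], without a Lipschitz assumption on $f$.

### 3.4 A Lower Bound on the Sample Size

The next result assumes weaker forms of both soundness and completeness.

**Theorem 4 (Necessary sample size).** *Let $\mathbb X=[0,1]^n$, $0<r\le1/4$ and $K=\lfloor1/(4r)\rfloor^n$. There are a finite set $\mathbb D\subset\mathbb R$ and a continuous $f$ with the following property. Fix $k\ge1$, $\epsilon\in(0,1)$ and $\delta\in(0,1/8]$. Suppose that a possibly randomized procedure maps $D^M$ to a set $\mathbb X_s\subseteq\mathbb X$, and that for every law $\mathrm P_d$:*

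*(a) with confidence $1-\delta$, all $x\in\mathbb X_s$ satisfy $S_k(x)\ge(1-\epsilon)^k$;*

*(b) if a nonempty $0$-invariant set with margin $r$ exists, then $\mathbb X_s\ne\emptyset$ with probability at least $1/2$.*

*Then $K(1-\epsilon)^M\le8\delta$.*

The proof is in Appendix A.7.

The procedure that returns $\bigcup\mathcal K(\widehat{\mathrm P},\mathcal C,0)$ satisfies (a) under the condition of Theorem 2(iii). It also satisfies (b), because the cells meeting a $0$-invariant set with margin $r$ are almost surely $(\widehat{\mathrm P},0)$-closed. Hence the least sample size $M^*$ that achieves (a) and (b) for all systems on the unit cube satisfies
$$\frac{n\ln\lfloor\frac1{4r}\rfloor+\ln\frac1{8\delta}}{\ln\frac1{1-\epsilon}}\ \le\ M^*\ \le\ \Bigg\lceil\frac{n\ln(1+\frac1r)+\ln\frac1\delta}{\ln\frac1{1-\epsilon}}\Bigg\rceil.$$
The ratio of these bounds tends to $1$ as $r\to0$. Since the lower bound diverges, the margin cannot be dropped from Problem 1.

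Any solution of Problem 1 with $\delta\le1/8$ satisfies (a) and (b). Theorem 1 is therefore optimal up to a factor $O(\log^3N)$ on the unit cube when $r\le1/8$, $\delta\le1/16$ and $2\epsilon_0\le\epsilon\le1/2$.

## 4 Examples

The first example shows that the program of [1] cannot attain the bound of Theorem 1.

**Example 1.** Let $\mathrm P_d$ be uniform on $\mathbb D=\{1,\dots,K\}$. The safe states are $u(c)$ and $w(i,j,c)$, where $1\le i,c\le K$ and $0\le j\le K$. There is one unsafe state, denoted by $w(i,j,0)$ for any $i,j$. Define
$$f(u(c),d)=w(d,0,c),\qquad f(w(i,j,c),d)=\begin{cases}w(i,d,c-1),&\text{if }d>j\text{ and }d\ne i,\\ w(i,j,c),&\text{otherwise.}\end{cases}$$
Place the states at distinct integers, let $\widehat{\mathbb X}$ consist of all of them, and extend each $f(\cdot,d)$ continuously to $\mathbb R$. With $r=1/2$, the cells are single states and $N=K^3+K^2+K$.

Run the program of [1] with the template $h(a,x)=\sum_{y\in\mathbb X}a[y]\max(0,1-|x-y|)$, which has $m=N$, and average the objective over all of $\mathbb X$. Let $Z$ be the largest sample-invariant set. Every feasible $h$ is at most $U_a\mathbf 1_Z$ on $\mathbb X$, and $a=U_a\mathbf 1_Z$ is feasible. The program therefore returns $Z$.

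Let $T$ be the set of sampled values, and put $c=|T|$. Disturbances from $T$ can drive $w(i,0,c)$ to the unsafe state exactly when $|T\setminus\{i\}|\ge c$. Hence $w(i,0,c)\in Z$ if and only if $i\in T$. It follows that $u(c)\in Z$, while
$$\mathrm P_d[f(u(c),d)\in Z]=|T|/K\le M/K.$$
So (2) fails for *every* sample of size $1\le M<(1-\epsilon)K$. For fixed $\epsilon$ and $\delta$, the program needs $\Omega(N^{1/3})$ samples, whereas the halving procedure needs $O(\log^4N)$.

**Example 2.** The table evaluates the sample bounds for $\mathbb X=[-1,1]^n$, $\epsilon=r=0.01$, $\epsilon_0=0$ and $\delta=10^{-3}$, so that $N=201^n$. The last two columns are rounded.

| $n$ | (1), degree 8 | Theorem 2(i) | Theorem 2(ii), (iii) | (1), $m=N$ | Theorem 1 |
|---|---|---|---|---|---|
| 2 | 10,382 | 688 | 1,743 | $8.1\cdot10^6$ | $3.3\cdot10^7$ |
| 3 | 34,382 | 688 | 2,271 | $1.6\cdot10^9$ | $1.3\cdot10^8$ |
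| 6 | 601,982 | 688 | 3,854 | $1.3\cdot10^{16}$ | $1.7\cdot10^9$ |

Theorem 2 certifies that trajectories remain in $\mathbb X$, and it saves samples even for small systems. Theorem 1, like (1), certifies that they remain in $\mathbb X_s$. It saves samples once the class of candidate sets is large.

## 5 Conclusion

For known continuous dynamics, a probabilistically invariant set can be computed from a number of disturbance samples that is polylogarithmic in the grid size. The set contains every robust invariant set whose margin is at least the cell width. If only safety is required, a logarithmic number suffices, and we determined its leading constant for fine grids.

Two questions remain open. The first is whether invariance needs more samples than safety, since our bounds differ by a factor $O(\log^3N)$. The second is whether the halving procedure can be implemented without enumerating cells.

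## Appendix A. Proofs in the Paper

### A.1 The proof of Lemma 1

Let $\hat p$ be the mean of $M_0$ independent Bernoulli($p$) variables. The Chernoff bound states that $\Pr[\hat p\ge q]$ for $q\ge p$, and $\Pr[\hat p\le q]$ for $q\le p$, are at most $e^{-M_0\mathrm{kl}(q,p)}$. Here $\mathrm{kl}$ is the binary relative entropy. Since $\ln v\ge2(1-v^{-1/2})$,
$$\mathrm{kl}(q,p)\ge2-2\sqrt{pq}-2\sqrt{(1-p)(1-q)}\ge(\sqrt q-\sqrt p)^2.$$
Therefore, as in [14],
$$\Pr\big[\sqrt{\hat p}\ge\sqrt p+\sigma\big]\le e^{-M_0\sigma^2},\qquad\Pr\big[\sqrt{\hat p}\le\sqrt p-\sigma\big]\le e^{-M_0\sigma^2}.\tag{6}$$

*First inclusion.* Let $\mathcal G=\mathcal K(\mathrm P_d,\mathcal Y,t)$. For $C\in\mathcal G$, the event $F(C,\mathcal G)$ does not depend on the samples and has probability at most $t^2$. By (6), its empirical probability exceeds $(t+\sigma)^2$ with probability at most $e^{-M_0\sigma^2}$. If this happens for no $C\in\mathcal G$, then $\mathcal G$ is $(\widehat{\mathrm P},t+\sigma)$-closed, which gives the first inclusion.

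*Second inclusion.* Fix a run of deletion on $\mathcal Y$ for $(\mathrm P_d,t+2\sigma)$. Let $C_1,\dots,C_J$ be the removed cells in order, and put
$$F_l=F\big(C_l,\ \mathcal Y\setminus\{C_1,\dots,C_{l-1}\}\big).\tag{7}$$
These events do not depend on the samples, and $\mathrm P_d[F_l]>(t+2\sigma)^2$. By (6), each inequality $\widehat{\mathrm P}[F_l]>(t+\sigma)^2$ fails with probability at most $e^{-M_0\sigma^2}$. If none fails, then $C_1,\dots,C_J$ is the beginning of a valid run of deletion for $(\widehat{\mathrm P},t+\sigma)$. This gives the second inclusion.

No $C_l$ belongs to $\mathcal G$, because $\mathcal G$ is also $(\mathrm P_d,t+2\sigma)$-closed. The union bound therefore involves $|\mathcal G|+J\le N$ events. ∎

### A.2 The proof of Lemma 2

Put $\mathcal G_i=\mathcal K(\mathrm P_d,\mathcal Y_i,t_i)$ and $\Phi_i=|\mathcal Y_i\setminus\mathcal G_i|$ for $0\le i\le R$.

The family $\mathcal Y_i$ depends only on the batches before batch $i$, so Lemma 1 applies conditionally on those batches. With probability at least $1-RNe^{-M_0\sigma^2}\ge1-\delta$,
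$$\mathcal G_i\subseteq\mathcal W_i\subseteq\mathcal K(\mathrm P_d,\mathcal Y_i,t_{i+1})\qquad\text{for all }0\le i<R.\tag{8}$$
Assume (8) from now on.

In both branches of the procedure, $\mathcal G_i\subseteq\mathcal W_i\subseteq\mathcal Y_{i+1}$. Moreover, $\mathcal G_i$ is $(\mathrm P_d,t_{i+1})$-closed because $t_i\le t_{i+1}$. Hence
$$\mathcal G_i\subseteq\mathcal G_{i+1}.\tag{9}$$

We prove by induction that $\Phi_i<2^{R-i}$. Initially, $\Phi_0\le N<2^R$. For the inductive step, there are two cases.

*Case 1: $|\mathcal Y_i\setminus\mathcal W_i|\ge2^{R-i-1}$.* Then $\mathcal Y_{i+1}=\mathcal W_i$. By (9) and the first inclusion in (8),
$$\Phi_{i+1}\le|\mathcal W_i\setminus\mathcal G_i|=\Phi_i-|\mathcal Y_i\setminus\mathcal W_i|<2^{R-i}-2^{R-i-1}=2^{R-i-1}.$$

*Case 2: $|\mathcal Y_i\setminus\mathcal W_i|<2^{R-i-1}$.* Then $\mathcal Y_{i+1}=\mathcal Y_i$, so the second inclusion in (8) reads $\mathcal W_i\subseteq\mathcal G_{i+1}$. Thus
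$$\Phi_{i+1}\le|\mathcal Y_i\setminus\mathcal W_i|<2^{R-i-1}.$$

It follows that $\Phi_R<1$, that is, $\mathcal Y_R=\mathcal G_R$. Since $t_R=\sqrt\epsilon$, this family is $(\mathrm P_d,\sqrt\epsilon)$-closed. By (9), it contains $\mathcal G_0=\mathcal K(\mathrm P_d,\mathcal C,\sqrt{\epsilon_0})$. ∎

### A.3 The proof of Theorem 1

Work on the event of Lemma 2.

*Soundness.* Let $\mathcal Y$ be any $(\mathrm P_d,\sqrt\epsilon)$-closed family, and let $Y=\bigcup\mathcal Y$. If $y\in C\in\mathcal Y$, then
$$\mathrm P_d[f(y,d)\notin Y]\le\mathrm P_d[F(C,\mathcal Y)]\le\epsilon.$$
Fix $x\in Y$, and let $A_k$ be the event that $\phi^x_\pi(0),\dots,\phi^x_\pi(k)\in Y$. The disturbance $d(k)$ is independent of these states, so $\mathrm P_\pi[A_{k+1}]\ge(1-\epsilon)\mathrm P_\pi[A_k]$. Hence $\mathrm P_\pi[A_k]\ge(1-\epsilon)^k$ for all $k$. Taking $\mathcal Y=\mathcal Y_R$ gives (2).

*Completeness.* Let $Z$ be $\epsilon_0$-invariant with margin $r$, and let $\mathcal Z$ be the family of cells meeting $Z$. For $C\in\mathcal Z$, choose $z\in C\cap Z$. With probability at least $1-\epsilon_0$,
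$$f(C,d)\subseteq f(\mathbb B_r(z),d)\subseteq Z\subseteq\bigcup\mathcal Z.\tag{10}$$
Thus $\mathcal Z$ is $(\mathrm P_d,\sqrt{\epsilon_0})$-closed, and Lemma 2 gives $Z\subseteq\mathbb X_s$.

Finally, $R=O(\log N)$ for $N\ge2$, and $(\sqrt\epsilon-\sqrt{\epsilon_0})^2\ge(1-2^{-1/2})^2\epsilon$ for $\epsilon_0\le\epsilon/2$. Substituting in (3) gives the stated order. ∎

### A.4 The proof of Proposition 1

The inclusion $\mathbb X_h\subseteq Z$ is immediate. For $z\in Z$ and $x\in\mathbb B_r(z)$, we have $h(x)>-\gamma\eta-Lr\ge-\eta$. For $d\in\mathbb D'$, condition (4) then gives $h(f(x,d))>-\gamma\eta>-\eta$. The point $f(x,d)\in\widehat{\mathbb X}$ therefore lies in $\mathbb X$, and hence in $Z$. ∎

### A.5 The proof of Theorem 2

We use the following case of Finner's inequality [15]. Let $g_1,\dots,g_M$ be nonnegative measurable functions of finitely many independent random variables. If each variable is an argument of at most $k$ of the functions, then
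$$\mathrm E\prod_ig_i\le\prod_i(\mathrm E\,g_i^k)^{1/k}.$$

Call $x\in\mathbb X$ *bad* if $S_k(x)<(1-\epsilon)^k$ for some $1\le k\le M$. This property does not depend on the samples.

(i) There is nothing to prove unless $x$ is bad, so fix a corresponding $k$. For $1\le i\le M$, let $g_i$ be the indicator that the disturbances $d^{(i+1)},\dots,d^{(i+k)}$, with indices modulo $M$, keep the trajectory from $x$ in $\mathbb X$ for $k$ steps.

Since $k\le M$, these indices are distinct, and so $\mathrm E\,g_i^k=S_k(x)$. Each sample is an argument of exactly $k$ of the $g_i$. If $x$ lies in a sample-invariant set, then all $g_i$ equal $1$. By Finner's inequality, this has probability at most
$$S_k(x)^{M/k}\le(1-\epsilon)^M.$$

(ii) In every cell that contains a bad state, fix one such state. By the estimate just proved, with probability at least $1-N(1-\epsilon)^M$, none of the chosen states lies in a sample-invariant set. If $x$ is bad, then $\mathbb B_r(x)$ contains the state chosen in the cell of $x$. On this event, $\mathbb B_r(x)$ therefore lies in no sample-invariant set.

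(iii) Fix a run of deletion on $\mathcal C$ for $(\mathrm P_d,\sqrt\epsilon)$, and define the events $F_l$ as in (7). There are at most $N$ of them, and each has probability greater than $\epsilon$. With probability at least $1-N(1-\epsilon)^M$, each contains a sample. The same deletions are then valid for $(\widehat{\mathrm P},0)$, so
$$\mathcal K(\widehat{\mathrm P},\mathcal C,0)\subseteq\mathcal K(\mathrm P_d,\mathcal C,\sqrt\epsilon).$$
The soundness argument of Appendix A.3, applied to the larger family, gives the bound on $S_k$.

If $Z$ is sample-invariant with margin $r$, then (10) holds at every sample. The cells meeting $Z$ thus form a $(\widehat{\mathrm P},0)$-closed family, which proves the last assertion. ∎

### A.6 The proof of Theorem 3

Define $p_t=1-S_t$ on $\mathbb X$, with $S_0=1$, and $p_t=1$ on $\widehat{\mathbb X}\setminus\mathbb X$. For $s>0$, put
$$w_{t,s}=1-(1-e^{-s})p_t,\qquad V_t=\sup_{s>0}\frac{-\ln w_{t,s}-t\kappa}{s}.$$
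These functions do not depend on the samples. The supremum can be restricted to rational $s$, so $V_t$ is Borel. Since $e^{-s}\le w_{t,s}\le1$, we have $0\le V_t\le1$. Also, $V_0=0$ on $\mathbb X$. The Markov property gives
$$\mathrm E_d[w_{t,s}(f(x,d))]=w_{t+1,s}(x)\qquad\text{for }x\in\mathbb X.$$
Write $\widehat V_t(x)=\frac1M\sum_jV_t(f(x,d^{(j)}))$.

*Step 1: one state.* Fix $x\in\mathbb X$ and $v<V_{t+1}(x)$. Choose $s>0$ with $w_{t+1,s}(x)\le e^{-sv-(t+1)\kappa}$. By definition, $e^{-sV_t}\le e^{t\kappa}w_{t,s}$. Hence
$$\mathrm E_d\big[e^{-sV_t(f(x,d))}\big]\le e^{t\kappa}w_{t+1,s}(x)\le e^{-sv-\kappa}.$$
Independence and Markov's inequality give $\mathrm P_d^M[\widehat V_t(x)\le v]\le e^{-M\kappa}$.

*Step 2: one cell.* Fix a cell $C$, and let $v^*=\sup_CV_{t+1}$. Choose $x_l\in C$ with $V_{t+1}(x_l)>v^*-1/l$. By Step 1 and Fatou's lemma, the event that $\widehat V_t(x_l)\le v^*-1/l$ for all sufficiently large $l$ has probability at most $e^{-M\kappa}$. Outside this event,
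$$\sup_CV_{t+1}\le\sup_C\widehat V_t.\tag{11}$$
Since $kNe^{-M\kappa}=\delta$, inequality (11) holds for all cells and all $0\le t<k$ with confidence $1-\delta$.

*Step 3: comparison.* On this event, let $(h,\lambda)$ satisfy (5), and put $c=\lambda+\omega(h)$. We may assume that $c$ is finite. We claim that $V_t\le h+tc$ on $\widehat{\mathbb X}$ for all $t\le k$.

Outside $\mathbb X$, the claim follows from $V_t\le1\le h$. On $\mathbb X$, it holds for $t=0$. If it holds for some $t<k$ and $x$ lies in the cell $C$, then (11) and (5) give
$$V_{t+1}(x)\le\sup_C\widehat V_t\le\sup_Ch+\lambda+tc\le h(x)+(t+1)c.$$

*Step 4: conclusion.* We have shown that $V_k(x)\le q$. Let $p=p_k(x)$, and assume $p>q$, since otherwise the result is immediate. For every $s>0$,
$$sq+k\kappa\ge-\ln\big(1-(1-e^{-s})p\big)\ge(s-s^2/2)\,p.$$
Taking $s=(p-q)/p$ gives $(p-q)^2\le2pk\kappa$. Solving this quadratic inequality yields
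$$p-q\le k\kappa+\sqrt{(k\kappa)^2+2qk\kappa}\le2k\kappa+\sqrt{2qk\kappa}.\qquad∎$$

### A.7 The proof of Theorem 4

Divide $[0,1]^n$ into $K$ equal cubes. Their centres $z_1,\dots,z_K$ are at mutual distance at least $4r$. Put
$$g_i(x)=\min\big\{1,\max\{0,\,2-\|x-z_i\|/r\}\big\}.$$
At most one $g_i$ is positive at any point, and $g_i=1$ on $\mathbb B_r(z_i)$. Let $\mathbb D=\{0,\dots,2^K-1\}$, and let $b_i(d)$ be the $i$th binary digit of $d$. Fix $z_0\notin\mathbb X$ and define
$$f(x,d)=z_0+\sum_{i=1}^K(1-b_i(d))\,g_i(x)\,(z_i-z_0).$$
Let $A$ be the event $\{\mathbb X_s\ne\emptyset\}$. All probabilities below include the procedure's internal randomness.

Fix $\epsilon'\in(\epsilon,1)$. Under the law $P_0$, let the digits be independent, each equal to $1$ with probability $\epsilon'$. Every safe state then moves to $z_0$ with probability at least $\epsilon'$. Hence $S_k(x)\le(1-\epsilon')^k<(1-\epsilon)^k$ for all $x\in\mathbb X$, and (a) gives $P_0^M[A]\le\delta$.

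Under the law $P_i=P_0[\,\cdot\mid b_i=0]$, the set $\{z_i\}$ is $0$-invariant with margin $r$. Thus (b) gives $P_i^M[A]\ge1/2$.

Let $I_i$ be the indicator that digit $i$ is zero in every sample, and put $\alpha=(1-\epsilon')^M$. The density of $P_i^M$ with respect to $P_0^M$ is $I_i/\alpha$. Under $P_0^M$, the $I_i$ are independent Bernoulli($\alpha$) variables. So $W=\frac1{K\alpha}\sum_iI_i$ satisfies $\mathrm E_0W^2\le1+\frac1{K\alpha}$. By the Cauchy–Schwarz inequality,
$$\frac12\le\frac1K\sum_{i=1}^KP_i^M[A]=\mathrm E_0[W\mathbf 1_A]\le\sqrt{\delta\Big(1+\frac1{K\alpha}\Big)}.$$
Since $\delta\le1/8$, this gives $\frac1{K\alpha}\ge\frac1{4\delta}-1\ge\frac1{8\delta}$. Letting $\epsilon'\downarrow\epsilon$ proves $K(1-\epsilon)^M\le8\delta$. ∎
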